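# Vibration-Based Causal Tracking Control of Underactuated Balance Robots: A Sharp Error–Torque Law for Inverted Pendulums

Claude

*Autonomous unpublished manuscript*

**Abstract.** *Unstable zero dynamics are usually taken to prevent accurate tracking by a balance robot unless the reference is known in advance. We show that, for a class of rigid robots, the error instead vanishes as the torque bound $U$ grows, and we find the rate. The robot is balanced on a manifold where the mean force produced by vibrating the actuated joints is zero. If this manifold exists over the workspace and two rank conditions hold, a causal controller started near it tracks every reference of bounded velocity and acceleration with ultimate error $O(U^{-1/2})$. It needs an inertia model of fixed accuracy and no model of gravity or friction. For a frictionless cart carrying any number of slender links with distributed mass, held in a small region around upright, no deterministic causal controller has a better rate, even with the exact model. For the frictionless cart-pole and Furuta pendulum we also find the exact constant. With cart mass $m_c$, a point mass on a pole of length $l$, and reference acceleration at most $a_d$, the optimal worst-case error is $(1+o(1))\,l\sqrt{6m_ca_d/U}$ as $U\to\infty$. The linearized cart-pole has an error floor independent of $U$.*

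## 1 Introduction

A balance robot must move its actuated joints along a reference while keeping its unstable passive joints from falling. The same inputs serve both tasks, and the dynamics are non-minimum phase. Stable inversion gives exact tracking but uses the future of the reference [1]. The external and internal convertible (EIC) design of Getz [2] is causal. It steers the passive joints to a balance equilibrium manifold (BEM) and accepts a residual error. Funnel control has also been adapted to such robots by redefining the output [3].

Learning has been used to reduce the dependence on a model [4,5]. Han and Yi [5] combined EIC control with Gaussian process (GP) regression and showed that motion in the null space of the inertial coupling can be left uncontrolled. Their controllers drive the error into a ball whose radius depends on the GP error and on assumed bounds for the BEM approximation. They require at least as many actuated as passive joints and name highly underactuated robots as a further direction. How small can any causal controller make this ball, and how much of the model must it learn?

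The theory of performance limits suggests that the ball cannot shrink to a point. Unstable zeros impose a positive output cost on linear systems even when control effort is free [6,7]. The same holds for nonlinear systems in strict feedback form [8–10]. That form excludes output derivatives from the internal dynamics, whereas the internal dynamics of a robot contain the square of the actuated velocity.

This quadratic term is the basis of vibrational control [11–13]. The work closest to ours is that of Bressan and Rampazzo [14], who use it to stabilize a point through moving constraints, by a rank test or by creating a minimum of an effective potential. Barbero-Liñán and Sigalotti [15] give conditions for oscillatory approximation of a curve known in advance, on a finite interval and with a known model. Periodic gains have also been proposed for relocating the zeros of linear plants [16].

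This paper uses vibration even where it is destabilizing. Horizontal shaking pushes an inverted pendulum away from upright [12], as stronger gravity would. The pendulum then needs less lean to follow a given acceleration, and the cart needs a smaller error to produce that lean.

The main contribution is the optimal causal tracking error of inverted pendulums at large torque. Theorem 3 gives the exponent for a class of frictionless single-input robots with any number of passive joints, kept near upright. Theorem 4 gives the exact constant for the frictionless cart-pole and Furuta pendulum. Compared with [5], the local error bound of Theorem 1 tends to zero while a sufficiently small model error stays fixed, and it covers highly underactuated robots. Compared with [13–15], we obtain a rate on an infinite horizon without preview, together with matching lower bounds. Corollary 1 shows that the limitation of [8] does not extend to the cart-pole.

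Section 2 states the problem. Sections 3 and 4 give the balance model and the controllers. Section 5 contains the theorems, Section 6 applies them to pendulums, and Section 7 concludes. Proofs are collected in Appendix A.

## 2 Robot Dynamics and Problem Statement

### 2.1 Robot Dynamics

Let $q=(q_a,q_u)$, with actuated coordinates $q_a\in\mathbb R^n$ and passive coordinates $q_u\in\mathbb R^m$. Any $n,m\ge1$ are allowed. The dynamics are

$$D(q)\ddot q+\mathbf C(q,\dot q)\dot q+F(q)\dot q+G=\begin{bmatrix}u\\0\end{bmatrix},\qquad D=\begin{bmatrix}D_{aa}&D_{au}\\D_{ua}&D_{uu}\end{bmatrix}.\tag{1}$$

The inertia matrix $D$ is smooth and positive definite, $\mathbf C$ is its Coriolis matrix, and $F$ is a smooth viscous friction matrix. The load $G$ collects gravity and all other forces. Along the motion it is any measurable signal with $|G|\le h$. The torque bound is $|u|\le U$.

A *reference* is a function $r:[0,\infty)\to\mathcal Q$ with Lipschitz derivative, $|\dot r|\le v_d$ and $|\ddot r|\le a_d$, where $v_d,a_d>0$ are arbitrary. The workspace $\mathcal Q\subset\mathbb R^n$ is compact. When the model and the design data do not depend on $q_a$, we also allow $\mathcal Q=\mathbb R^n$, since all bounds below are then uniform. The tracking error is $e_a=q_a-r$.

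### 2.2 Motion Property and Optimal Causal Error

Define

$$A=D_{uu}^{-1}D_{ua},\qquad S=D_{aa}-D_{au}D_{uu}^{-1}D_{ua},\qquad p=D_{ua}\dot q_a+D_{uu}\dot q_u.$$

The matrix $S$ is the apparent inertia felt by the actuators, and $p$ is the passive momentum. Write $\partial_i$ for the derivative in the $i$th passive coordinate. The following form of (1) is standard; see [14] and Appendix A.2.

**Lemma 1.** *On bounded sets of configurations, (1) gives*

$$S\ddot q_a=u+O(1+|\dot q|^2),\qquad \dot q_u=D_{uu}^{-1}p-A\dot q_a,\tag{2}$$

$$\dot p_i=\tfrac12\dot q_a^T(\partial_iS)\dot q_a+p^T(\partial_iA)\dot q_a-\tfrac12p^T(\partial_iD_{uu}^{-1})p-(F\dot q+G)_{u,i}.\tag{3}$$

A small, fast oscillation of $q_a$ can make the first term of (3) large while adding little to $e_a$.

We call a robot *pendulum-type* if it has the following properties.

- It has one input, $F=0$, and $G=\nabla V$, with $D$ and the smooth potential $V$ depending only on $q_u$.
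- At $q_u=0$, the potential $V$ has a nondegenerate maximum, $S$ has a nondegenerate minimum, and $D_{ua}\neq0$.

For such a robot take $\mathcal Q=\mathbb R$, and let both the robot and the references start at rest at the origin. A *causal controller* assigns to each reference a measurable input with $|u|\le U$. References that agree on $[0,t]$ must receive inputs that agree almost everywhere on $[0,t]$. This includes every deterministic feedback or learning law without preview, and the controller may know the exact model.

Given $\theta_0>0$, the controller is *balancing* if $|q_u(t)|\le\theta_0$ for all references and all $t\ge0$. The optimal causal error is

$$\epsilon^*(U)=\inf_{\text{balancing causal controllers}}\ \sup_r\ \limsup_{t\to\infty}|e_a(t)|.\tag{4}$$

*Problem Statement:* For an uncertain robot (1), design a causal controller whose tracking and balance errors vanish as $U\to\infty$. For pendulum-type robots, determine the asymptotic behavior of $\epsilon^*(U)$.

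## 3 Inertia-Based Balance Model

### 3.1 Inertial Balance Manifold

Choose a smooth $n\times n$ matrix $W(q)$ whose columns are vibration directions. Zero columns are allowed. The associated mean force $\Phi(q)\in\mathbb R^m$ has entries

$$\Phi_i=\tfrac12\operatorname{tr}\big(W^T(\partial_iS)W\big).\tag{5}$$

We use three conditions.

- $\mathcal C_1$: There is a smooth map $\beta$, defined near $\mathcal Q$, with $\Phi(q_a,\beta(q_a))=0$.
- $\mathcal C_2$: The matrix $M=D_{uu}^{-1}\,\partial\Phi/\partial q_u$ is invertible.
- $\mathcal C_3$: The pair $(M,N)$ is controllable, where $N=A+E$ and $E=\partial\beta/\partial q_a$.

The matrices are evaluated at $(q_a,\beta(q_a))$ for each $q_a\in\mathcal Q$. We call the graph of $\beta$ the *inertial BEM*, and set $e_u=q_u-\beta(q_a)$ and $e=(e_a,e_u)$. Unlike the BEM of [2,5], it does not depend on gravity or on the reference acceleration.

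A pendulum-type robot satisfies $\mathcal C_1$ and $\mathcal C_2$ with

$$W=1,\qquad \beta=0,\qquad M=\tfrac12D_{uu}(0)^{-1}\nabla^2S(0),\qquad N=A(0).\tag{6}$$

If $m=1$, it also satisfies $\mathcal C_3$.

### 3.2 Nominal Model Selection

The controller is designed on the linear model

$$x_1'=\nu,\quad x_2'=x_3-N\nu,\quad x_3'=Mx_2,\quad x_4'=x_5+2y,\quad x_5'=y,\tag{7}$$

where $y=Ex_1+x_2-x_4$, the input is $\nu$, and the output is $(x_1,y)$. The first three states describe the averaged robot. The last two form a double washout filter, which removes the need to know $\beta$. Let $(\mathsf A,\mathsf B,\mathsf C)$ be the matrices of (7). The next lemma is proved in Appendix A.2.

**Lemma 2.** *Under $\mathcal C_1$–$\mathcal C_3$, system (7) is stabilizable and observable at every point of $\mathcal Q$.*

The nominal model consists of smooth estimates satisfying

$$\|\bar M-M\|+\|\bar N-N\|+\|\bar E-E\|\le\delta\quad\text{on }\mathcal Q.\tag{8}$$

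By the implicit function theorem, any smooth inertia estimate that is sufficiently $C^2$-close to $D$ near the inertial BEM provides them. Let $(\bar{\mathsf A},\bar{\mathsf B},\bar{\mathsf C})$ be the nominal version of (7). Let $\bar{\mathsf K}$ and $\bar{\mathsf L}$ be its linear-quadratic regulator and Kalman gains with identity weights.

## 4 Vibration-Based Control

### 4.1 Robust Control Design

Set $\mu=(k_0/U)^{1/4}$, where $k_0$ is a design constant. Let $\chi(\phi)\in\mathbb R^n$ have entries $\sqrt2\sin j\phi$, $j=1,\dots,n$. The controller is

$$\begin{aligned}
&y=q_u-\zeta_1,\qquad \mu\dot\zeta_1=\zeta_2+2y,\qquad \mu\dot\zeta_2=y,\\
&\mu\dot{\hat x}=\bar{\mathsf A}\hat x+\bar{\mathsf B}\nu+\bar{\mathsf L}\big((e_a,y)-\bar{\mathsf C}\hat x\big),\qquad \nu=-\bar{\mathsf K}\hat x,\\
&v=\dot r+\frac{\nu+W(q)\chi(t/\mu^3)}{\mu},\qquad \sigma=\dot q_a-v,\qquad u=-\frac{U\sigma}{\max(|\sigma|,\mu)}.
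\end{aligned}\tag{9}$$

The nominal matrices are evaluated at $r(t)$. The initial values are $\zeta_1(0)=q_u(0)$, $\zeta_2(0)=0$ and $\hat x(0)=0$.

The controller uses only $q$, $\dot q_a$, $r$ and $\dot r$, and it always satisfies $|u|\le U$. The vibration has amplitude of order $\mu^2$, velocity of order $\mu^{-1}$ and acceleration of order $\mu^{-4}$. It creates a stiffness of order $\mu^{-2}$, so a bounded load is offset by a displacement of order $\mu^2$.

### 4.2 Relay Control Design

To attain the best constant we need the best waveform. For a pendulum-type robot with $m=1$, the useful force turns out to be proportional to the mean of $e_a\dot e_a^2$. The following inequality, proved in Appendix A.3, bounds this mean.

**Lemma 3.** *Let $\xi:[t_0,\infty)\to\mathbb R$ have a Lipschitz derivative, with $|\xi|\le\epsilon$ and $|\ddot\xi|\le a$. For $t_0\le t_1\le t_2$,*

$$\left|\int_{t_1}^{t_2}\xi\dot\xi^2\,dt\right|\le\frac{\epsilon^2a}{6}(t_2-t_1)+8\epsilon^{5/2}a^{1/2}.\tag{10}$$

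*The mean value $\epsilon^2a/6$ is attained by the fastest rest-to-rest motion between $0$ and $\epsilon$.*

The best oscillation therefore uses only one half of the permitted error band. For $m=1$ define

$$s=\int_0^{q_u}\frac{D_{uu}}{D_{ua}}\,d\theta,\qquad z=s+e_a,\qquad \psi=\dot z+\frac z{\sqrt\epsilon}.\tag{11}$$

Divide time into cycles of length $T=4\sqrt{\epsilon/a}$. At the start of each cycle, let $\varsigma\in\{-1,1\}$ be the sign of $\psi$, with $\varsigma=1$ if $\psi=0$. The relay controller uses the exact model and the current $\ddot r$ to impose

$$\ddot e_a=\begin{cases}\varsigma a&\text{in the first and last quarters of the cycle},\\-\varsigma a&\text{in the middle half}.\end{cases}\tag{12}$$

In each cycle $e_a$ moves from $0$ to $\varsigma\epsilon$ and back.

## 5 Control Stability and Performance Analysis

### 5.1 Stability Results

The first theorem and its corollary are proved in Appendix A.4.

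**Theorem 1.** *Assume $\mathcal C_1$–$\mathcal C_3$. There is $\delta>0$, depending only on $D,W,\beta$ and $\mathcal Q$, with the following property. For any nominal model satisfying (8) and any $F,h,v_d,a_d$, there are positive constants $k_0,U_0,\rho,\gamma,c_1,c_2$ such that controller (9) gives*

$$|e(t)|\le c_1\big(|e(0)|+\mu|\dot q(0)|+\mu|\dot r(0)|\big)\exp(-\gamma t/\mu)+\frac{c_2}{\sqrt U}\tag{13}$$

*for all $t\ge0$. This holds for every $U\ge U_0$, every reference, every load with $|G|\le h$, and every initial state with $|e(0)|\le\rho$ and $|\dot q(0)|\le v_d$.*

The model tolerance $\delta$ is independent of the torque, the load and the speed of the reference. The radius $\rho$ does not shrink as $U$ grows.

**Corollary 1.** *Let a pendulum-type robot satisfy $\mathcal C_3$ and have a stabilizable linearization at $q=0$. Fix $\theta_0>0$. From every initial state sufficiently near the equilibrium,*

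$$\inf\int_0^\infty|q(t)|^2\,dt=0,$$

*where the infimum is over bounded, square-integrable inputs that keep $|q_u|\le\theta_0$ and drive the state to zero.*

### 5.2 Performance Limits Under Loads

The next result applies to every input, causal or not. Part (i) is a version of the known obstruction by a definite vector-valued quadratic form [17]. The proof is in Appendix A.5.

**Theorem 2.** *Fix a configuration $q^*$ and a unit vector $\lambda\in\mathbb R^m$, and let $S_\lambda=\sum_i\lambda_i\partial_iS(q^*)$. Apply the constant load $G=(0,-h\lambda)$ with $h>0$. There is $c>0$ such that every motion on $[0,\infty)$ satisfies the following.*

*(i) If $S_\lambda\succ0$ and $u$ is locally bounded, then $\limsup_{t\to\infty}|q-q^*|\ge c$.*

*(ii) If $S_\lambda\succeq0$ and $|u|\le U$ with $U\ge1$, then $\limsup_{t\to\infty}|q-q^*|\ge cU^{-1/2}$.*

By convex separation, the span of the matrices $\partial_iS(q^*)$ contains no positive definite matrix exactly when it is orthogonal to some $WW^T\ne0$. Part (i) therefore shows that the equation in $\mathcal C_1$ is necessary pointwise. A posture can be held arbitrarily accurately under all bounded loads only if $\Phi=0$ there for some $W\ne0$.

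On the inertial BEM, $\mathcal C_2$ forces $W\neq0$. The $m$ matrices $\partial_iS$ then lie in a space of dimension $n(n+1)/2-1$. If $m\ge n(n+1)/2$, some $S_\lambda$ is zero, and part (ii) shows that the rate in (13) is optimal. This covers every single-input robot to which Theorem 1 applies.

### 5.3 Optimal Causal Tracking Error

In problem (4) there is no disturbance, the model is known, and the passive joints may use a balance region of fixed size. The only uncertainty is the future of the reference. It forces the same rate, as proved in Appendix A.6.

**Theorem 3.** *For each pendulum-type robot there is $\bar\theta>0$ with the following property. For any $0<\theta_0\le\bar\theta$ and any $v_d,a_d>0$, there is $c>0$ such that $\epsilon^*(U)\ge cU^{-1/2}$ for all large $U$. If $\mathcal C_3$ holds, then $\epsilon^*(U)=\Theta(U^{-1/2})$.*

With one passive joint we obtain the exact constant, on a balance interval that need not be small. The proof is in Appendix A.7.

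**Theorem 4.** *Consider a pendulum-type robot with $m=1$ and $q_u=\theta$. Suppose that for $0<|\theta|\le\theta_0$,*

$$D_{ua}\ne0,\qquad \theta\frac{dD_{aa}}{d\theta}\ge0,\qquad \theta\frac d{d\theta}\frac{D_{ua}^2}{D_{uu}}\le0,\qquad \theta\frac{dV}{d\theta}<0.\tag{14}$$

*Then, for any $v_d,a_d>0$,*

$$\lim_{U\to\infty}\sqrt U\,\epsilon^*(U)=\sqrt{\frac{6a_dS(0)}{M}},\qquad M=\frac{S''(0)}{2D_{uu}(0)}.\tag{15}$$

*For large $U$, the relay controller (12) achieves any larger constant, uniformly over $t\ge0$.*

## 6 Results for Inverted Pendulums

### 6.1 Cart-Pole and Furuta Pendulum

Both frictionless models have the form given in Appendix B.1. They are pendulum-type and satisfy (14) for every $\theta_0<\pi/2$. Theorem 4 gives

$$\epsilon^*(U)\sim\sqrt{\frac{6a_d}{U}\cdot\frac{J_3(J_0J_3-J_2^2)}{J_1J_3+J_2^2}}.$$

For a cart of mass $m_c$ with a point mass on a pole of length $l$, this becomes

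$$\epsilon^*(U)\sim l\sqrt{\frac{6m_ca_d}{U}}.\tag{16}$$

Gravity, the pendulum mass, $v_d$ and $\theta_0$ do not enter the leading term.

The linearized cart-pole behaves differently. With $z=l\theta+e_a$ and $\omega^2=g/l$, it obeys $\ddot z=\omega^2(z-e_a)-\ddot r$. Boundedness of $z$ and $e_a$ requires

$$\dot z(t_0)+\omega z(t_0)=\int_0^\infty\exp(-\omega t)\,(\omega^2e_a+\ddot r)(t_0+t)\,dt.$$

Take $t_0$ from Lemma 6 below. Compare the two references with $\ddot r=\pm a_d$ for a time $v_d/a_d$ and $\ddot r=0$ afterward. The left side is the same for both. Subtracting shows that, for every $U$, the optimal error of the linear model is at least

$$\frac{la_d}{g}\big(1-\exp(-\omega v_d/a_d)\big).$$

### 6.2 Multi-Link Inverted Pendulum

Consider a cart carrying a planar chain of $m$ passive links. We call a link *slender* if its mass lies on the segment between its ends and some of it lies strictly between them. Uniform rods are an example, and extra masses at the joints are allowed. The following lemma is proved in Appendix A.8.

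**Lemma 4.** *For every $m\ge1$, a frictionless cart of positive mass carrying $m$ slender links is pendulum-type, satisfies $\mathcal C_3$, and has a controllable linearization at the upright equilibrium.*

No genericity assumption on the lengths or masses is needed. By Theorem 3, one actuator tracks and balances any such chain with optimal error $\Theta(U^{-1/2})$ in a small balance region. Corollary 1 also applies. By Theorem 1, the upper bound survives friction and bounded loads.

### 6.3 Discussion

The null-space motion identified in [5] also produces an inertial BEM. Suppose $D_{aa}$ does not depend on $q_u$. Let $\beta$ be constant, and let the columns of $W(q_a)$ lie in $\ker D_{ua}(q_a,\beta)$. Then

$$\Phi=-\tfrac12\nabla_{q_u}\operatorname{tr}\big(W^TD_{au}D_{uu}^{-1}D_{ua}W\big),$$

so $\mathcal C_1$ holds. Condition $\mathcal C_2$ holds exactly when the matrices $(\partial_iD_{ua})W$ are linearly independent. This is a first-order form of the non-constant kernel condition of [5]. Condition $\mathcal C_3$ follows from their assumption $\operatorname{rank}D_{ua}=m$.

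The results separate the roles of data and torque. Once (8) holds, no further learning is needed for the error to vanish as $U$ grows. At a fixed large torque, even a perfect model cannot beat Theorem 3.

The results are asymptotic. They assume rigid links, exact measurements, and actuators that operate at frequencies of order $U^{3/4}$. No experiments are reported. We have not determined the exact constant for $m\ge2$. Chains of two or more massless rods with point masses at the joints violate $\mathcal C_2$ and are not covered.

## 7 Conclusion

For rigid robots with an inertial BEM satisfying two rank conditions, unstable zero dynamics impose no positive floor on local causal tracking. An inertia model of fixed accuracy suffices for an error of order $U^{-1/2}$. This rate is optimal for frictionless slender-link pendulums kept near upright, and the optimal constant is explicit for the cart-pole and the Furuta pendulum. The effects of actuator bandwidth and measurement noise remain to be determined.

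## Appendix A: Proofs

Constants $c,C>0$ may change from line to line. They never depend on $U$ or on the particular reference.

### A.1 Auxiliary Lemmas

The first lemma is a classical estimate of Nagumo type.

**Lemma 5.** *Let $\xi$ be vector-valued on $[t_0,\infty)$ with locally Lipschitz derivative. If $|\xi|\le\epsilon$ and $|\ddot\xi|\le a+L|\dot\xi|^2$, with $a>0$ and $0\le 64L\epsilon\le1$, then $|\dot\xi|^2\le16a\epsilon$.*

*Proof.* Let $v=|\dot\xi(t)|>0$ and $T=v/(2a+8Lv^2)$. On $[t,t+T]$ the velocity changes by at most $v/2$. Hence $2\epsilon\ge vT/2$, which gives $v^2\le8a\epsilon+32L\epsilon v^2$. ∎

**Lemma 6.** *Suppose a balancing causal controller has $\sup_r\limsup_{t\to\infty}|e_a|<\epsilon$. Then there is a reference history on some interval $[0,t_0]$, ending at rest, such that $|e_a(t)|\le\epsilon$ for all $t\ge t_0$ along every continuation of it.*

*Proof.* Otherwise every history ending at rest can be extended to a time at which $|e_a|>\epsilon$. After that time, brake the reference to rest, wait one time unit, and repeat. Causality preserves all earlier errors. The resulting reference has $\limsup|e_a|\ge\epsilon$, a contradiction. ∎

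### A.2 Proofs of Lemmas 1 and 2

For Lemma 1, the upper left block of $D^{-1}$ is $S^{-1}$. This and the definition of $p$ give (2). The kinetic energy equals

$$\tfrac12\dot q_a^TS\dot q_a+\tfrac12(\dot q_u+A\dot q_a)^TD_{uu}(\dot q_u+A\dot q_a),\tag{17}$$

and the Lagrange equations for $q_u$ are (3).

For Lemma 2, use the eigenvector tests. Let the row vector $(w_1,w_2,w_3)$ be a left eigenvector of the $(x_1,x_2,x_3)$ subsystem, with eigenvalue $\lambda$, that annihilates the input. Then

$$\lambda w_1=0,\qquad w_3M=\lambda w_2,\qquad w_2=\lambda w_3,\qquad w_1=w_2N.$$

If $\lambda\ne0$, then $w_3M=\lambda^2w_3$ and $w_3N=0$, so $w_3=0$ by $\mathcal C_3$. If $\lambda=0$, then $w_3=0$ by $\mathcal C_2$. In both cases the whole vector vanishes, so the subsystem is controllable. It drives the stable filter $(x_4,x_5)$, and hence (7) is stabilizable.

An eigenvector with zero output satisfies $x_1=0$, $x_2=x_4$, $\lambda x_4=x_5$, $\lambda x_5=0$, $\lambda x_2=x_3$ and $\lambda x_3=Mx_2$. Thus $Mx_2=\lambda^2x_4=0$, and all its components vanish. ∎

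### A.3 Proof of Lemma 3

Rescale so that $\epsilon=a=1$. By symmetry it suffices to bound the integral from above. The set where $\dot\xi\ne0$ in $(t_1,t_2)$ is a union of disjoint open intervals on which $\xi$ is monotone. At most two of them end at $t_1$ or $t_2$. Lemma 5 gives $|\dot\xi|\le4$, so each of these contributes at most $4\int_{-1}^1|x|\,dx=4$.

On each remaining interval, $\xi$ moves from rest to rest between two values $x_0<x_1$. Its speed at position $x$ is at most

$$\bar v(x)=\sqrt{2\min(x-x_0,\,x_1-x)}.$$

The duration is therefore at least $T=2\sqrt{x_1-x_0}$, and the contribution is at most

$$I=\int_{x_0}^{x_1}\max(x,0)\,\bar v(x)\,dx.$$

It suffices to prove $I\le T/6$. Translating the interval upward does not decrease $I$ or change $T$, so take $x_1=1$. Direct integration gives

$$\int_{x_0}^1x\,\bar v(x)\,dx=\frac T6(1-x_0^2).$$

This settles the case $x_0\ge0$, with equality for the fastest motion when $x_0=0$. If $x_0<0$, the midpoint is nonnegative and $T\ge2\sqrt{2|x_0|}$. The extra term in $I$ is then

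$$\int_{x_0}^0|x|\,\bar v(x)\,dx=\frac{4\sqrt2}{15}|x_0|^{5/2}\le\frac2{15}x_0^2T.$$

Since $2/15<1/6$, again $I\le T/6$. Summing over the intervals proves (10). ∎

### A.4 Proofs of Theorem 1 and Corollary 1

*Linear closed loop.* Connecting (7) to the observer in (9) gives the matrix

$$\mathsf A_c(r)=\begin{bmatrix}\mathsf A&-\mathsf B\bar{\mathsf K}\\ \bar{\mathsf L}\mathsf C&\bar{\mathsf A}-\bar{\mathsf B}\bar{\mathsf K}-\bar{\mathsf L}\bar{\mathsf C}\end{bmatrix}.$$

With exact estimates it is Hurwitz, by Lemma 2 and the separation principle. Let $P(r)$ solve the Lyapunov equation for this exact matrix with right side $-2I$.

Stabilizing Riccati solutions depend analytically on stabilizable and detectable data [18]. Hence $P$ is smooth and uniformly positive definite on $\mathcal Q$. By compactness there is $\delta>0$ such that (8) implies

$$\mathsf A_c^TP+P\mathsf A_c\preceq-I.\tag{18}$$

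*Error coordinates.* In this proof a prime denotes $d/d\tau$, where $\tau=t/\mu$. Thus $r'=O(\mu)$ and $r''=O(\mu^2)$. Put $D_*=D_{uu}(r,\beta(r))$ and define $X=(x,\hat x)$, where

$$x=\big(e_a,\ e_u,\ \mu D_*^{-1}p-N(r)r',\ \zeta_1-\beta(r),\ \zeta_2-E(r)r'\big).$$

Fix a small $\rho_0>0$. We work on the maximal time interval on which $|X|<\rho_0$ and $|\sigma|<2v_d+1$.

*Velocity loop.* On this interval $\dot q=O(\mu^{-1})$. Lemma 1 and (9) then give $X'=O(1)$ and $\dot v=O(\mu^{-4})$. Consequently $\dot\sigma=S^{-1}u+O(\mu^{-4})$, with constants independent of $k_0$.

Since $U=k_0\mu^{-4}$, a large fixed $k_0$ ensures $d|\sigma|/dt\le-\mu^{-4}$ whenever $|\sigma|\ge\mu$. Initially $v(0)=\dot r(0)$, so $|\sigma(0)|\le2v_d$. Hence $|\sigma|\le\max(\mu,2v_d)$ throughout, and $|\sigma|\le\mu$ for $t\ge2v_d\mu^4$. During this initial layer $X$ changes by $O(\mu^3)$.

*Averaging.* After the layer,

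$$q_a'=r'+\nu+W\chi(\phi)+O(\mu^2),\qquad \phi=\tau/\mu^2.$$

Substitution in (2), (3) and (9) gives $X'=f(X,r,r',\phi)+O(\mu^2)$. The remainder contains all terms involving $\sigma$, $G$ or $r''$. The function $f$ is smooth and $2\pi$-periodic in $\phi$. It and its first derivatives are bounded uniformly in $\mu$.

Let $\langle\cdot\rangle$ denote the mean over $\phi$ with the other arguments fixed. We have $\langle\chi\rangle=0$, $\langle\chi\chi^T\rangle=I$ and $\mu p=D_*(x_3+Nr')$. Up to errors $O(|X|^2+\mu^2)$, the first three components of $\langle f\rangle$ are

$$\begin{aligned}
\langle f_1\rangle&\simeq\nu,\\
\langle f_2\rangle&\simeq D_{uu}(q)^{-1}\mu p-\big(A(q)+E(q_a)\big)(r'+\nu)\simeq x_3-N\nu,\\
\langle f_3\rangle&\simeq D_*^{-1}\Phi(q)\simeq Mx_2.
\end{aligned}$$

In the last line, the other inertial terms of (3) have means that are quadratic in $(\mu p,\,r'+\nu)$. The viscous term and the derivative of $D_*^{-1}$ contribute $O(\mu(|X|+\mu))$. The final step uses $\mathcal C_1$.

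Also $x_4'=x_5+2y$, $x_5'=y+O(\mu^2)$ and $y=Ex_1+x_2-x_4+O(|X|^2)$. Therefore

$$\langle f\rangle=\mathsf A_c(r)X+O(|X|^2+\mu^2).$$

Define

$$Z=X-\mu^2\int_0^\phi\big(f(X,r,r',\varphi)-\langle f\rangle\big)\,d\varphi.$$

The integral is periodic in $\phi$ and has bounded first derivatives. Since $X'$, $r'$ and $r''$ are bounded,

$$Z-X=O(\mu^2),\qquad Z'=\mathsf A_cZ+O(|Z|^2+\mu^2).$$

*Lyapunov estimate.* By (18), for $|Z|$ below a fixed radius and $\mu$ small,

$$(Z^TPZ)'\le-|Z|^2+C\big(\mu|Z|^2+|Z|^3+\mu^2|Z|\big)\le-\tfrac12|Z|^2+C\mu^4.$$

For small $|X(0)|$ and $\mu$, it follows that $|X|\le C|X(0)|\exp(-\gamma\tau)+C\mu^2$. The solution never reaches the boundary of the working region, so it exists for all time. Finally, $|X(0)|\le C(|e(0)|+\mu|\dot q(0)|+\mu|\dot r(0)|)$, which proves (13). ∎

*Proof of Corollary 1.* Use (9) with $r=0$ until a time $t_1\in[1,2]$ at which $\chi=0$. By (13), the robot stays balanced and $\int_0^{t_1}|q|^2dt=O(\mu)$. At $t_1$ we have $X=O(\mu^2)$. Hence $q=O(\mu^2)$, $p=O(\mu)$ and $\dot q_a=\nu/\mu+\sigma=O(\mu)$.

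Now switch to a fixed linear feedback that stabilizes the equilibrium locally exponentially. This adds cost $O(\mu^2)$. Let $\mu\to0$. ∎

### A.5 Proof of Theorem 2

In $\lambda^T\dot p$, the two terms of (3) that contain $p$ can be written as $p^TR(q)\dot q$ with a smooth matrix $R$. Let $F_u$ denote the passive rows of $F$, and define

$$\Pi=p^T\Big(\lambda+\big([A(q^*)\ \ I]-R(q^*)\big)(q-q^*)\Big)+\lambda^TF_u(q^*)(q-q^*).$$

Suppose $|q-q^*|\le\epsilon$ from some time on, with $\epsilon$ small. Since $[A\ \ I]\dot q=D_{uu}^{-1}p$, Lemma 1 gives

$$\dot\Pi=h+\tfrac12\dot q_a^TS_\lambda\dot q_a+p^TD_{uu}^{-1}p+O\big(\epsilon(1+|\dot q|^2)\big).$$

In case (i), a small fixed $\epsilon$ gives $\dot\Pi\ge c(1+|\dot q|^2)\ge c'(1+\Pi^2)$. Then $\Pi$ blows up in finite time, which is impossible.

In case (ii), Lemma 5 gives $|\dot q|^2\le C\epsilon U$. Hence $\Pi$ is bounded and $\dot\Pi\ge h-C\epsilon(1+\epsilon U)$. For $\epsilon=cU^{-1/2}$ with $c$ small, the right side is at least $h/2$, a contradiction. ∎

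### A.6 Proof of Theorem 3

The upper bound follows from Theorem 1 and (6). For the lower bound, suppose $\epsilon^*(U)<\epsilon=\sqrt{\kappa/U}$, where $\kappa\in(0,1)$ is a small constant chosen below. Take a controller and a history as in Lemma 6. We construct a continuation that makes the robot leave the balance region.

*Normal form.* Under changes of the passive coordinates, $A(q_u)$ transforms as a vector field, while $S$ and $V$ are scalars. Since $A(0)\ne0$, we can choose local coordinates with $A\equiv b$ constant and $D_{uu}(0)=I$. Put

$$z=q_u+be_a,\qquad w=1+\dot q_a^2,\qquad f=\tfrac12\nabla S\,\dot q_a^2-\nabla V.$$

Lemma 1 becomes

$$\dot z=D_{uu}^{-1}p-b\dot r,\qquad \dot p=f+O(|p|^2).\tag{19}$$

The Hessian assumptions give $q_u^Tf\ge c|q_u|^2w$ and $|f|\le C|q_u|w$ near zero. Hence

$$z^Tf\ge(c|z|^2-C\epsilon^2)w,\qquad |f|\le C(|z|+\epsilon)w.\tag{20}$$

For small $\bar\theta$ and large $U$, Lemma 5 applied to $(e_a,q_u)$ gives $|\dot q|^2\le CU$. Then $|\ddot e_a|\le CU$, and a second application gives $\dot e_a^2\le C\epsilon U$. Thus, along every continuation,

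$$\epsilon w\le C\kappa\tag{21}$$

once $U$ is large, with $C$ independent of $\kappa$.

*Escape criterion.* Suppose $\dot r=v$ is constant, and put $\tilde p=p-bv$. Then

$$\dot z=\tilde p+O\big(|q_u|(|\tilde p|+|v|)\big),\qquad \dot{\tilde p}=f+O(|\tilde p|^2+v^2).$$

Fix a large $R$, depending only on the robot, and consider the region $|z|>R(\epsilon+v^2)$. There $|q_u|\le2|z|$. Both $|z|$ and $|v|$ are small when $\bar\theta$ and $\epsilon$ are small. By (20), almost everywhere in this region,

$$\frac d{dt}z^T\tilde p\ge c\big(|\tilde p|^2+|z|^2w\big),\qquad \frac d{dt}\big(|z||\tilde p|+|z|^2\big)\le C\big(|\tilde p|^2+|z|^2w\big).$$

For a fixed $c_0\in(0,1/4]$, the function

$$\Psi=z^T\tilde p-c_0\big(|z||\tilde p|+|z|^2\big)$$

is therefore nondecreasing in this region. After reducing $\bar\theta$ once more, $\Psi\ge0$ implies

$$z^T\dot z\ge c_0\big(|z||\tilde p|+|z|^2\big)-C|z|^2(|\tilde p|+|v|)\ge\tfrac12c_0|z|^2.$$

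So the two conditions

$$|z|>R(\epsilon+v^2),\qquad \Psi\ge0\tag{22}$$

persist once they hold. Then $|z|$ grows exponentially and balance is lost. It remains to reach (22).

*Waiting.* Keep the reference at rest. By (19) and (20),

$$\frac d{dt}z^Tp\ge\tfrac12|p|^2+(c|z|^2-C\epsilon^2)w.$$

The function $z^Tp$ is bounded, so its derivative is at most $\epsilon^2$ at some time $t_1$. With (21), this yields $|z(t_1)|\le C\epsilon$ and $|p(t_1)|\le C\sqrt{\kappa\epsilon}$.

*Acceleration.* From $t_1$, apply $\ddot r=a_0=\min(a_d,|b|/(8R))$ for a time $\ell\sqrt\epsilon$. Write $C_\ell$ for constants that may depend on $\ell$ but not on $\kappa$.

While $|p|\le\sqrt\epsilon$, equations (19)–(21) give $|z|\le C_\ell\epsilon$ and $|\dot p|\le C_\ell\kappa$. Hence $|p|\le C_\ell\sqrt{\kappa\epsilon}$, and for small $\kappa$ this holds on the whole interval. At its end $v=a_0\ell\sqrt\epsilon$, and

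$$\big|z+\tfrac12a_0\ell^2\epsilon\,b\big|\le(C+C_\ell\sqrt\kappa)\epsilon,\qquad |\tilde p+vb|\le C_\ell\sqrt{\kappa\epsilon}.$$

Also $Rv^2\le a_0\ell^2\epsilon|b|/8$.

Choose $\ell$ large, then $\kappa$ small, then $U$ large. We obtain $|z|>R(\epsilon+v^2)$, $z^T\tilde p\ge|z||\tilde p|/2$, $|z|\le|\tilde p|$ and $v\le v_d$. Thus (22) holds. Continuing the reference at constant velocity contradicts balance. ∎

### A.7 Proof of Theorem 4

Use the coordinates (11), and let $J=D_{ua}^2/D_{uu}$, so that $D_{aa}=S+J$. The kinetic energy (17) is $\frac12S\dot q_a^2+\frac12J(\dot q_a+\dot s)^2$. The Lagrange equation for $s$ gives

$$\ddot z=\frac{(\partial_sD_{aa})\dot q_a^2-(\partial_sJ)\dot s^2-2\partial_sV}{2J}-\ddot r.\tag{23}$$

By (14), each of the three terms in the numerator is zero or has the sign of $s$. In particular, all three coefficients are $O(s)$. Moreover $\partial_sS/(2J)=Ms+O(s^2)$.

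Suppose $e_a,z=O(\epsilon)$, $\dot e_a=O(\epsilon^{-1/2})$ and $\dot z=O(1)$. Then both $\dot q_a^2$ and $\dot s^2$ equal $\dot e_a^2+O(\epsilon^{-1/2})$, and

$$\ddot z=M(z-e_a)\dot e_a^2-\ddot r+O(\sqrt\epsilon).\tag{24}$$

Put $\kappa^*=6a_dS(0)/M$. In both parts below, $\epsilon=\sqrt{\kappa/U}$ with $\kappa>0$ fixed and $U$ large.

*Lower bound.* Let $\kappa<\kappa^*$ and suppose $\epsilon^*(U)<\epsilon$. Take a controller and a history as in Lemma 6.

No continuation can reach a state with $z\ge\epsilon$ and $\dot z>0$. Indeed, from such a state let $\ddot r=0$. While $z\ge\epsilon$ we have $s\ge0$, so (23) gives $\ddot z\ge0$. Then $z\to\infty$, contradicting balance. The same holds with reversed signs. Therefore $\max(|z|,\epsilon)$ is nonincreasing along every continuation.

With the reference at rest, $|z|\ge2\epsilon$ cannot persist. Otherwise the potential term in (23) would give an outward acceleration bounded away from zero. After waiting, we may thus assume $|z|\le2\epsilon$ along every continuation.

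Lemma 5 applied to $(e_a,z)$ gives $|\dot q|^2=O(\epsilon U)=O(1/\epsilon)$. Equation (23) then gives $\ddot z=O(1)$, and Lemma 5 gives $\dot z=O(\sqrt\epsilon)$. So (24) holds. By (2),

$$|\ddot e_a|\le a=(1+o(1))\frac U{S(0)}.$$

Keep the reference at rest. Since $z$ is bounded, there is a time $t_1$ with $|\dot z(t_1)|\le\epsilon^{3/2}$. Suppose $z(t_1)\ge0$; the other case follows by reversing signs. Apply $\ddot r=-a_d$, and put $3\gamma=a_d(1-\kappa/\kappa^*)>0$.

While $z\ge-\epsilon^2$, we have $Mz\dot e_a^2\ge-C\epsilon$. Integrating (24) and using Lemma 3 gives

$$\dot z(t)\ge2\gamma(t-t_1)-C\epsilon^{3/2}.$$

Consequently

$$z(t)\ge\gamma(t-t_1)^2-C\epsilon^{3/2}(t-t_1)\ge-C'\epsilon^3.$$

The condition $z\ge-\epsilon^2$ is therefore never violated. At $t=t_1+2\sqrt{\epsilon/\gamma}$ we get $z>2\epsilon$. The reference speed is only $O(\sqrt\epsilon)$, so this continuation is admissible. This is a contradiction.

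*Upper bound.* Let $\kappa>\kappa^*$. Fix $\eta\in(\kappa^*/\kappa,1)$ and use (12) with $a=\eta U/S(0)$. Then $|e_a|\le\epsilon$, $\dot e_a^2\le\epsilon a$ and $T=O(\epsilon^{3/2})$. By Lemma 3, the mean of $Me_a\dot e_a^2$ over a cycle is

$$\varsigma\frac{M\epsilon^2a}6=\varsigma\,\frac{\eta\kappa}{\kappa^*}\,a_d.$$

Its magnitude exceeds $a_d$ by a fixed amount.

While $|z|\le\epsilon^{3/2}$ and $|\dot z|\le\epsilon$, equation (24) gives

$$\dot\psi=-Me_a\dot e_a^2-\ddot r+O(\sqrt\epsilon).$$

Thus $|\dot\psi|\le C$, and the change in $\psi$ over each complete cycle has sign $-\varsigma$. Since $\psi(0)=0$, induction gives $|\psi|\le CT$ at the ends of cycles and $|\psi|\le2CT$ throughout.

From $\dot z=-z/\sqrt\epsilon+\psi$ and $z(0)=0$, we obtain $z=O(\epsilon^2)$ and $\dot z=O(\epsilon^{3/2})$. These improve the assumed bounds, which therefore hold for all time.

Finally, $s=O(\epsilon)$, so the robot is balanced. By (2), $|u|\le(\eta+o(1))U\le U$. Hence $\epsilon^*(U)\le\epsilon$. ∎

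### A.8 Proof of Lemma 4

A matrix is *totally nonnegative* if all its minors are nonnegative. It is *oscillatory* if, in addition, it is invertible and the entries adjacent to its diagonal are positive. Let $\Sigma=\operatorname{diag}(1,-1,1,\dots)$. We use the following facts from [19, Ch. II]; see also [20].

- Products of totally nonnegative matrices are totally nonnegative. So are positive definite tridiagonal matrices with nonnegative entries.
- Products of oscillatory matrices are oscillatory. If $K$ is oscillatory, so is $\Sigma K^{-1}\Sigma$.
- An oscillatory matrix has simple positive eigenvalues. They are strictly interlaced by those of the submatrix obtained by deleting the first row and column.

By Cramer's rule, the last fact implies that all residues of the $(1,1)$ entry of the resolvent are positive.

We use $K,d,\Gamma,L$ and $\gamma_1$ from Appendix B.2, and write $\mathbf i$ for the first coordinate vector. The matrix $L$ is totally nonnegative, being a product of nonnegative bidiagonal matrices. Hence $K=L^T\Gamma L$ is totally nonnegative. It is invertible with positive entries, so it is oscillatory.

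*Signs of the coupling.* Put $b=A(0)=K^{-1}d$. For $\xi_0=1$, the form (25) is minimized at $\omega=-b$, or equivalently at $\xi=-\gamma_1\Gamma^{-1}\mathbf i$. The matrix $\Sigma\Gamma\Sigma$ is positive definite and irreducible, with nonpositive off-diagonal entries. Its inverse is therefore entrywise positive.

So $\xi_i$ has sign $(-1)^i$ for $0\le i\le m$. Hence $l_ib_i=\xi_{i-1}-\xi_i$ has sign $(-1)^{i-1}$. With $\Delta=\operatorname{diag}(b)$, the diagonal matrix $\Sigma\Delta$ is positive.

*Apparent inertia.* By (17), $S$ is twice the minimum kinetic energy at $\dot q_a=1$. Substitute $\omega_i=\dot\theta_i\cos\theta_i$, and let $\Theta=\operatorname{diag}(\tan\theta_i)$. Then

$$S=\min_\omega\big[D_{aa}+2d^T\omega+\omega^T(K+\Theta K\Theta)\omega\big]=S(0)+\theta^T\Delta K\Delta\,\theta+O(|\theta|^4).$$

Thus $S$ has a nondegenerate minimum. Since $d_i>0$, the potential has a nondegenerate maximum. The robot is pendulum-type, with $M=K^{-1}\Delta K\Delta$ and $N=b$.

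*Controllability.* Let $H$ be either $\Delta K\Delta$ or $g\operatorname{diag}(d)$. In both cases

$$\Sigma K^{-1}H\Sigma=(\Sigma K^{-1}\Sigma)(\Sigma H\Sigma)$$

is oscillatory, since positive diagonal scaling preserves this property.

If $v$ is a right eigenvector of $K^{-1}H$, then $Kv$ is the corresponding left eigenvector. The residue of the $(1,1)$ resolvent entry is $v_1(Kv)_1/(v^TKv)$. Conjugation by $\Sigma$ does not change this entry, so $v_1(Kv)_1>0$.

If $(K^{-1}H,b)$ were uncontrollable, some eigenvector would satisfy $v^TKb=d^Tv=0$. Equation (26) would then give $v_1(Kv)_1=-l_1^2\gamma_1v_1^2\le0$, a contradiction.

The first choice of $H$ proves $\mathcal C_3$. With the second, the linearization is $\ddot\theta=K^{-1}H\theta-b\ddot q_a$, where $\ddot q_a$ can be assigned freely. This subsystem and the double integrator for $q_a$ are controllable and have disjoint spectra. The full linearization is therefore controllable. ∎

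## Appendix B: Dynamics Models

### B.1 Cart-Pole and Furuta Pendulum

The models are

$$D_{aa}=J_0+J_1\sin^2\theta,\qquad D_{ua}=J_2\cos\theta,\qquad D_{uu}=J_3,\qquad V=V_0\cos\theta,$$

with $J_1\ge0$, $J_2\ne0$, $J_3>0$, $V_0>0$ and $J_0J_3>J_2^2$. The Furuta pendulum of [5] has this form when damping is omitted. We have

$$S(0)=J_0-\frac{J_2^2}{J_3},\qquad M=\frac{J_1J_3+J_2^2}{J_3^2}.$$

The linearization is controllable because $J_2V_0\neq0$. For a cart-pole with point mass $m_p$, the constants are $J_0=m_c+m_p$, $J_1=0$, $J_2=m_pl$, $J_3=m_pl^2$ and $V_0=m_pgl$.

### B.2 Multi-Link Inverted Pendulum

Link $i$ has length $l_i$, angle $\theta_i$ from the upward vertical, and mass distribution $dm_i(\alpha)$ on $0\le\alpha\le1$. Slenderness gives $\gamma_i=\int\alpha(1-\alpha)\,dm_i>0$. Let $m_l$ be the total mass of the links. With $\xi_i=\xi_0+\sum_{j\le i}l_j\omega_j$, define $d$ and $K$ by

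$$\sum_{i=1}^m\int\big((1-\alpha)\xi_{i-1}+\alpha\xi_i\big)^2dm_i=m_l\xi_0^2+2\xi_0\,d^T\omega+\omega^TK\omega.\tag{25}$$

All entries of $d$ and $K$ are positive, and the model is

$$D_{aa}=m_c+m_l,\quad (D_{ua})_i=d_i\cos\theta_i,\quad (D_{uu})_{ij}=K_{ij}\cos(\theta_i-\theta_j),\quad V=g\sum_id_i\cos\theta_i.$$

In the variables $\xi=(\xi_1,\dots,\xi_m)$, the form (25) equals $\xi^T\Gamma\xi+2\gamma_1\xi_0\xi_1$ plus a multiple of $\xi_0^2$. Here $\Gamma$ is positive definite and tridiagonal, with $\Gamma_{i-1,i}=\gamma_i$. Thus $K=L^T\Gamma L$, where $L_{ij}=l_j$ for $j\le i$ and $L_{ij}=0$ otherwise. Comparing the coefficients of $\omega_1$ and $\xi_0$ in (25) gives

$$K\mathbf i=l_1d-l_1^2\gamma_1\mathbf i.\tag{26}$$
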